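# Covariate Adjusted Precision Matrix Estimation with General Structural Priors: Global Convergence and the Optimal Time-Data Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a $d\times m$ regression matrix and a noise precision matrix can be estimated by algorithms that access their priors through projections. Let $\omega_\Gamma,\omega_\Omega$ be the Gaussian widths of the priors. Lv, Cui and Liu gave a local convergence theorem for alternating projected gradient descent with $n\gtrsim(\omega_\Gamma+\omega_\Omega)^2$ samples. We show that a preconditioned version converges linearly from every start once $n\gtrsim\min(\omega_\Gamma^2,d)$, for hard thresholding and for all convex priors. The regression error is $\delta_\Gamma=\omega_\Gamma(\sqrt n+\sqrt{\min(d,m)})/n$. When $\delta_\Gamma\le1$, the precision error is $\omega_\Omega(\sqrt n+\sqrt m)/n+\delta_\Gamma^2$. Over convex priors of width $w$, no algorithm with at most $e^{cw^2}$ projections can improve these rates in general, whereas about $e^{Cw^2}$ projections remove the dimension-dependent terms from a warm start. The lower bound also shows that the earlier theorem for convex priors fails when $d,m\gg n$.

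## I. Introduction

Regression with many correlated responses is a basic model in genomics and finance. We observe $n$ pairs of predictors and responses, stacked as

$$Y=X\Gamma_\star+E,\qquad X\in\mathbb R^{n\times d},\quad Y\in\mathbb R^{n\times m},\tag{1}$$

where the rows of $E$ are Gaussian with covariance $\Sigma_\star$. Covariate adjusted precision matrix estimation asks for both $\Gamma_\star$ and $\Omega_\star=\Sigma_\star^{-1}$. The first describes the effect of the predictors, and the second the conditional dependence that remains among the responses.

Early work assumed sparsity. Penalized likelihood estimators were proposed by Rothman et al. [2] and by Yin and Li [3], and Cai et al. [4] analyzed a two-stage estimator. Chen et al. [5] proved linear convergence of gradient descent with hard thresholding, using fresh samples at each step. Ha and Barber [6] gave local guarantees for alternating methods, with an application to multitask regression. Chen and Banerjee [7] allowed random initialization in a different multi-response model with unstructured noise covariance. Recently, Zhao and Feng [8] gave globally convergent algorithms for a convex reparameterization, which places the prior on $\Gamma_\star\Omega_\star$ instead of $\Gamma_\star$.

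The closest work is that of Lv, Cui and Liu [1], who removed the resampling and treated general convex priors. Their main theorem needs $n\gtrsim(\omega_\Gamma+\omega_\Omega)^2$ and a start within a constant Frobenius distance of the truth. It bounds both errors by a multiple of $\max(\omega_\Gamma,\omega_\Omega)/\sqrt n$. Their initialization needs $n\gtrsim m^2+\omega_\Gamma^2$. We know of no stronger guarantee for general priors on both matrices.

In this paper, we improve that theorem in three ways.

1. We remove the initialization, reduce the sample size to the necessary order $\min(\omega_\Gamma^2,d)$, and separate the two errors (Theorem 1). We also prove global convergence of the original iteration for convex priors that include the eigenvalue bounds (Theorem 2).
2. We prove matching lower bounds for all algorithms with fewer than exponentially many projections (Theorem 3). They use no complexity assumption, and they cover $m\gg n$, where a new term governs the error.
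3. We show that exponentially many projections remove this term (Theorem 4). Thus the tradeoff between time and data has a threshold where the logarithm of the number of projections is of the order of the squared width.

## II. Model and Algorithm

We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The Frobenius unit ball is $\mathbb B$, and $\mathcal P_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$.

The negative log-likelihood of (1) is, up to constants,

$$f_n(\Gamma,\Omega)=-\log\det\Omega+\langle\Omega,S(\Gamma)\rangle,\qquad S(\Gamma)=\tfrac1n(Y-X\Gamma)^T(Y-X\Gamma).$$

The priors enter through two operators $\mathcal P_\Gamma$ and $\mathcal P_\Omega$. Each may be a convex projection or the hard thresholding map that keeps the $s$ entries of largest magnitude. As in [1], bounds $\nu_{\min},\nu_{\max}$ on the spectrum of $\Omega_\star$ are known. Put

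$$\mathcal D=\{\Omega=\Omega^T:\ \nu_{\min}I\preceq\Omega\preceq\nu_{\max}I\}.$$

The map $\mathcal P_{\mathcal D}$ symmetrizes a matrix and clips its eigenvalues.

> **Algorithm 1: Alternating Projected Gradient Descent with Weights $W_t$**
>
> **Input:** $T$, step sizes $\eta_\Gamma,\eta_\Omega$, any $\Gamma_0$ in the range of $\mathcal P_\Gamma$, any $\Omega_0\in\mathcal D$.
>
> **for** $t=0$ **to** $T-1$ **do**
>
> $\qquad\Gamma_{t+1}=\mathcal P_\Gamma\big(\Gamma_t+\tfrac{2\eta_\Gamma}{n}X^T(Y-X\Gamma_t)W_t\big)$
>
> $\qquad\Omega_{t+1}=\mathcal P_{\mathcal D}\mathcal P_\Omega\big(\Omega_t-\eta_\Omega(S(\Gamma_t)-\Omega_t^{-1})\big)$
>
> **Output:** $\Gamma_T,\Omega_T$.

With $W_t=\Omega_t$, this is the iteration of [1], [5] followed by clipping. With $W_t=I$, the gradient in $\Gamma$ is preconditioned by $\Omega_t^{-1}$, so the first update becomes a projected least squares step.

## III. Main Theory

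### A. Global analysis with general structural priors

We keep the two assumptions of [1].

**Assumption 1.** The rows of $E$ are i.i.d. $\mathcal N(0,\Omega_\star^{-1})$, with $\Omega_\star\in\mathcal D$ and $\nu_{\min}>0$.

**Assumption 2.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma_X)$ and independent of $E$. The eigenvalues of $\Sigma_X$ lie in $[\tau_{\min},\tau_{\max}]$, with $\tau_{\min}>0$.

**Definition 1 (Gaussian width).** For a bounded set $\mathcal T$, let $h_{\mathcal T}(Z)=\sup_{V\in\mathcal T}\langle V,Z\rangle$ and $\omega(\mathcal T)=\mathbb E\,h_{\mathcal T}(G)$, where $G$ has i.i.d. standard normal entries.

**Definition 2 (Structural operator).** A map $\mathcal P$ has cone $\mathcal C\ni0$ and factor $\lambda\in[1,2]$ at $\theta_\star$ if, for all $z$,

$$\mathcal P(z)-\theta_\star\in\mathcal C,\qquad\|\mathcal P(z)-\theta_\star\|_F\le\lambda\,h_{\mathcal C\cap\mathbb B}(z-\theta_\star).$$

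Both kinds of prior fit this definition. The next lemma is known: see [1], [9] for the first part and Liu and Barber [10] for the argument behind the second.

**Lemma 1.** *If $\mathcal K\ni\theta_\star$ is closed and convex, then $\mathcal P_{\mathcal K}$ has cone $\operatorname{cone}(\mathcal K-\theta_\star)$ and factor $1$. If $\theta_\star$ has $s^\star\le s$ nonzero entries, then hard thresholding at level $s$ has the cone of $2s$-sparse matrices and factor $(1-\frac12\sqrt{s^\star/s})^{-1}$.*

Let $\mathcal P_\Gamma,\mathcal P_\Omega$ have cones $\mathcal C_\Gamma,\mathcal C_\Omega$ and factors $\lambda_\Gamma,\lambda_\Omega$ at the true parameters. Put $\omega_\Gamma=\omega(\mathcal C_\Gamma\cap\mathbb B)$ and $\omega_\Omega=\omega(\mathcal C_\Omega\cap\mathbb B)$. These differ by at most one from the widths in [1], which use the sphere. For $u\ge1$, define

$$\delta_\Gamma=(\omega_\Gamma+u)\frac{\sqrt n+\sqrt{\min(d,m)}}{n},\qquad\delta_\Omega=(\omega_\Omega+u)\frac{\sqrt n+\sqrt m}{n}.$$

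We also write $\omega_0=\min(\omega_\Gamma,\sqrt d)$, $\kappa_X=\tau_{\max}/\tau_{\min}$, $\kappa_\Omega=\nu_{\max}/\nu_{\min}$, and

$$a_t=\|\Gamma_t-\Gamma_\star\|_F,\qquad b_t=\|\Omega_t-\Omega_\star\|_F.$$

The letters $C,c$ denote positive absolute constants. The letter $L$ denotes a constant depending only on the four eigenvalue bounds, $\eta_\Omega$ and $\rho_{\rm pop}$. Their values may change between lines.

**Theorem 1 (Global linear convergence).** *Under Assumptions 1 and 2, run Algorithm 1 with $W_t=I$, $\eta_\Gamma=1/(\tau_{\max}+\tau_{\min})$ and $\eta_\Omega=\nu_{\min}^2$. Suppose that*

$$\rho_{\rm pop}:=\max\Big\{\lambda_\Gamma\frac{\kappa_X-1}{\kappa_X+1},\ \lambda_\Omega\Big(1-\frac1{\kappa_\Omega^2}\Big)\Big\}<1,\qquad n\ge C_1\frac{(\omega_0+u)^2}{(1-\rho_{\rm pop})^2}.$$

*Then, with probability at least $1-Ce^{-u^2}$, for all starting points and all $t\ge1$,*

$$a_t\le\rho^ta_0+L\delta_\Gamma,\tag{2}$$

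$$b_t\le\rho^tb_0+Lt\rho^{t-1}a_0(a_0+\delta_\Omega)+L\big(\delta_\Omega+\delta_\Gamma\delta_\Omega+\delta_\Gamma^2\big),\tag{3}$$

*where $\rho=\rho_{\rm pop}+C_2(\omega_0+u)/\sqrt n\le(1+\rho_{\rm pop})/2$.*

For convex priors, $\rho_{\rm pop}<1$ always holds. For hard thresholding it holds if $s_\Gamma\ge\kappa_X^2s_\Gamma^\star$ and $s_\Omega\ge\kappa_\Omega^4s_\Omega^\star$. The term $\delta_\Gamma\delta_\Omega$ can be dropped when either factor is at most one.

**Remark 1 (Comparison with the results in [1]).** The diagonal of $\Omega_\star$ has no zeros, so the hypothesis of [1, Theorem 1] forces $n\gtrsim\omega_\Omega^2\gtrsim m$. Under that hypothesis, and for constant $u$, our errors are of order

$$\frac{\omega_\Gamma}{\sqrt n}\qquad\text{and}\qquad\frac{\omega_\Omega}{\sqrt n}+\frac{\omega_\Gamma^2}{n}.$$

The first no longer involves $\omega_\Omega$, and $\omega_\Gamma$ enters the second only at second order. Moreover, Theorem 1 needs no initialization, and neither its sample size nor its contraction factor involves $\omega_\Omega$.

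For convex priors, the iteration without preconditioning also converges globally.

**Theorem 2 (Global convergence of the likelihood iteration).** *Under Assumptions 1 and 2, let $\mathcal P_\Gamma,\mathcal P_\Omega$ project onto closed convex sets $\mathcal K_\Gamma\ni\Gamma_\star$ and $\mathcal K_\Omega\ni\Omega_\star$, with $\mathcal K_\Omega\subset\mathcal D$. Take $W_t=\Omega_t$, $\eta_\Gamma=1/(\nu_{\max}\tau_{\max}+\nu_{\min}\tau_{\min})$ and $0<\eta_\Omega\le\nu_{\min}^2$, and put*

$$\rho_{\rm pop}=\max\Big\{\frac{\kappa_X\kappa_\Omega-1}{\kappa_X\kappa_\Omega+1},\ 1-\frac{\eta_\Omega}{\nu_{\max}^2}\Big\}.$$

*If $n\ge L(\sqrt m+\omega_\Gamma+u)^2$, then with probability at least $1-Ce^{-u^2}$, (2) and (3) hold for every start in $\mathcal K_\Gamma\times\mathcal K_\Omega$, with $\rho=(1+\rho_{\rm pop})/2$ and with $a_0+\nu_{\max}\sqrt m$ in place of $a_0$.*

Here the clipping is inactive, so the iteration is Algorithm 3 of [1], and the step sizes used there are allowed. Intersecting a prior with $\mathcal D$ can only reduce its width. The total sample size falls from $m^2+\omega_\Gamma^2$ to $m+\omega_\Gamma^2$.

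### B. Optimality among all algorithms based on projections

Fix $w_\Gamma,w_\Omega\ge1$. Let $\mathcal F$ be the class of instances $(\mathcal K_\Gamma,\mathcal K_\Omega,\Gamma_\star,\Omega_\star,\Sigma_X)$ such that:

- the two sets are closed and convex, and contain the true parameters;
- $\omega_\Gamma\le w_\Gamma$ and $\omega_\Omega\le w_\Omega$;
- the eigenvalues of $\Omega_\star$ and $\Sigma_X$ lie in $[1/2,2]$.

An *$N$-projection algorithm* knows $w_\Gamma,w_\Omega$ and the data. It learns about the sets through at most $N$ adaptive evaluations of $\mathcal P_{\mathcal K_\Gamma}$ and $\mathcal P_{\mathcal K_\Omega}$. It may be randomized, and all other computation is free. Put

$$\bar\delta_\Gamma=w_\Gamma\frac{\sqrt n+\sqrt{\min(d,m)}}{n},\qquad\bar\delta_\Omega=w_\Omega\frac{\sqrt n+\sqrt m}{n}.$$

**Theorem 3 (Lower bounds).** *Let $C_3\le w_\Gamma\le\sqrt{dm}$ and $C_3\le w_\Omega\le\min(m,n)$. For every $N$-projection algorithm and each item below, there is an instance in $\mathcal F$ on which the stated bound holds with probability at least $1/4$.*

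*(a) If $N\le e^{cw_\Gamma^2}$ and $n\ge\min(d,w_\Gamma^2)$, then $\|\hat\Gamma-\Gamma_\star\|_F\ge c\bar\delta_\Gamma$.*

*(b) If $N\le e^{cw_\Omega^2}$, then $\|\hat\Omega-\Omega_\star\|_F\ge c\bar\delta_\Omega$.*

*(c) If $N\le e^{c\min(w_\Gamma,w_\Omega)^2}$, $n\ge w_\Gamma^2$ and $d\ge\max(m,n^2)$, then $\|\hat\Omega-\Omega_\star\|_F\ge c\min(1,\bar\delta_\Gamma^2)$.*

*In these instances $(0,I)$ is feasible. Its distance from the truth is at most $\bar\delta_\Gamma$ in (a) and (c), and at most $\bar\delta_\Omega$ in (b).*

**Remark 2 (Sharpness).** Theorem 1 reaches its final accuracy after $O(\log(n(2+a_0+b_0)))$ projections. Parts (a)–(c) match its regression error and, when $\bar\delta_\Gamma\le1$, both terms of its precision error.

The sample size in Theorem 1 is also necessary. If $n<\ell=\min(d,\lfloor w_\Gamma^2\rfloor)$, let $\mathcal K_\Gamma$ consist of the matrices supported on $\ell$ fixed entries of one column. Then $\Gamma\mapsto X\Gamma$ has a kernel in $\mathcal K_\Gamma$, and a Gaussian prior of growing variance makes the error arbitrarily large.

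**Corollary 1 (Failure of the dimension-free bound).** *Theorem 3 of [1], which concerns general convex priors, cannot hold with constants independent of $d$ and $m$.*

The proofs in [1] use the inequality $\gamma_1\le\gamma_2^2$ for Talagrand's functionals. It fails for a spherical cap of radius $p^{-1/2}$ in $\mathbb R^p$, where $\gamma_1\asymp\sqrt p$ and $\gamma_2\asymp1$. Our counterexample has $d,m\gg n$, so it does not contradict the sparse theorem of [1]. None of our proofs relies on that inequality.

The rate stated in [1] is nevertheless attainable at exponential cost.

**Theorem 4 (Exponentially many projections).** *Suppose $\Gamma_0,\Omega_0$ are given, independent of the data and each within Frobenius distance one of the truth. There is an algorithm that makes at most $e^{Cw_\Gamma^2}\log^2(2n)$ projections onto $\mathcal K_\Gamma$ and $e^{Cw_\Omega^2}\log^2(2n)$ onto $\mathcal K_\Omega$, such that on every instance in $\mathcal F$, with probability at least $0.9$,*

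$$\|\hat\Gamma-\Gamma_\star\|_F\le C\frac{w_\Gamma}{\sqrt n},\qquad\|\hat\Omega-\Omega_\star\|_F\le C\Big(\frac{w_\Omega}{\sqrt n}+\frac{w_\Gamma^2}{n}\Big).$$

**Remark 3 (Time-data tradeoffs).** If $\bar\delta_\Gamma,\bar\delta_\Omega\le c$, Theorem 1 supplies such a start from half of the sample. The instances of Theorem 3 then have such a start too, namely $(0,I)$. So the gap between the two rates is purely computational.

For example, take $d=m=n^{3/2}$ and $w_\Gamma=w_\Omega=n^{1/8}$, with a start at distance at most one. The best error is of order $n^{-1/8}$ for every budget between $C\log n$ and $\exp(cn^{1/4})$ projections. With $\exp(Cn^{1/4})$ projections it is $O(n^{-3/8})$.

**Remark 4 (Technique).** Hiding a random vertex outside a known convex body is a classical device in oracle lower bounds; see Brieden et al. [11]. In our problem the data carry information about that vertex. The new step is to construct a body of small width that contains the likely posterior means, so that queries built from the data still miss the vertex. Our bound on these means follows the information argument of Russo and Zou [12]. Part (c) confuses signal with noise variance, as in Verzelen and Gassiat [13]. Narrow cones were used by Zhao [14] to refute a different width bound, for designs satisfying only a small-ball condition. Theorem 4 adapts the multiscale search of Neykov [15], with random projections in place of packing sets.

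## IV. Discussion

We have given global guarantees for covariate adjusted precision matrix estimation with general priors, and located the number of projections at which better rates become possible. The lower bounds are worst-case over convex priors, so a particular prior may admit a smaller error when $m\gg n$. We have not optimized the dependence on the eigenvalue bounds, and the best second-order term for $d<\max(m,n^2)$ remains open.

---

# Supplementary Material

## V. Preliminaries

We use the Sudakov–Fernique and Hanson–Wright inequalities, and concentration of Lipschitz functions in Gauss space and on the sphere [16]. We also use that a $p\times q$ standard Gaussian matrix satisfies $\mathbb E\|G\|\le\sqrt p+\sqrt q$ and $\mathbb P(\|G\|>\sqrt p+\sqrt q+x)\le e^{-x^2/2}$.

In the next three lemmas, $\mathcal T\subset\mathbb B$ is a fixed set of matrices and $u\ge1$. Each bound holds with probability at least $1-Ce^{-u^2}$. All lemmas are proved in Section XI.

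**Lemma 2.** *Let $G\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,\Sigma_1)$ rows. For fixed $H\in\mathbb R^{n\times q}$,*

$$h_{\mathcal T}(G^TH)\le C\|\Sigma_1\|^{1/2}\|H\|(\omega(\mathcal T)+u).$$

*If instead $H$ is independent of $G$ with i.i.d. $\mathcal N(0,\Sigma_2)$ rows, and $u\le\sqrt n$, then*

$$h_{\mathcal T}(G^TH)\le C\|\Sigma_1\|^{1/2}\|\Sigma_2\|^{1/2}\big(\sqrt n+\sqrt{\min(p,q)}\big)(\omega(\mathcal T)+u).$$

**Lemma 3.** *If $u\le\sqrt n$, then*

$$h_{\mathcal T}\Big(\Sigma_\star-\frac{E^TE}n\Big)\le\frac C{\nu_{\min}}\,\frac{\sqrt n+\sqrt m}{n}\,(\omega(\mathcal T)+u).$$

**Lemma 4.** *For every $n\ge1$,*

$$\sup_{U\in\mathcal T}\Big|\|XU\|_F^2-n\langle U,\Sigma_XU\rangle\Big|\le C\tau_{\max}\big[\sqrt n(\omega(\mathcal T)+u)+(\omega(\mathcal T)+u)^2\big].$$

## VI. Model

Write $\mathcal T_\Gamma=\mathcal C_\Gamma\cap\mathbb B$ and $\mathcal T_\Omega=\mathcal C_\Omega\cap\mathbb B$, with support functions $h_\Gamma,h_\Omega$. Both functions are subadditive and at most $\|\cdot\|_F$. Put

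$$\Delta_t=\Gamma_t-\Gamma_\star,\qquad\hat\Sigma=\frac{X^TX}n,\qquad\Xi=\frac{X^TE}n,\qquad S_\star=\frac{E^TE}n,\qquad S_t=S(\Gamma_t).$$

Then $\Delta_t\in\mathcal C_\Gamma$ for all $t\ge0$, and

$$S_t-S_\star=\Delta_t^T\hat\Sigma\Delta_t-\Delta_t^T\Xi-\Xi^T\Delta_t.\tag{4}$$

With $\Phi(\Omega)=\Omega+\eta_\Omega\Omega^{-1}$, the arguments of $\mathcal P_\Gamma$ and $\mathcal P_\Omega$ in Algorithm 1 are

$$\Gamma_\star+\Delta_t-2\eta_\Gamma\hat\Sigma\Delta_tW_t+2\eta_\Gamma\Xi W_t\qquad\text{and}\qquad\Phi(\Omega_t)-\eta_\Omega S_t.\tag{5}$$

The derivative of $\Phi$ is $I-\eta_\Omega\,\Omega^{-1}\otimes\Omega^{-1}$. For $\Omega\in\mathcal D$ and $\eta_\Omega\le\nu_{\min}^2$, its eigenvalues lie in $[0,1-\eta_\Omega/\nu_{\max}^2]$. Since $\mathcal D$ is convex,

$$\|\Phi(\Omega)-\Phi(\Omega')\|_F\le(1-\eta_\Omega/\nu_{\max}^2)\|\Omega-\Omega'\|_F\qquad(\Omega,\Omega'\in\mathcal D).\tag{6}$$

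## VII. Analysis of the preconditioned iteration (Proof of Theorem 1)

### A. The iteration for $\Gamma$

Let $\zeta$ be the supremum of $|\langle Z,(\hat\Sigma-\Sigma_X)Z\rangle|$ over $Z=U\pm V$ with $U,V\in\mathcal T_\Gamma$. Apply Lemma 4 to the set of these $Z/2$, whose width is at most $2\omega_\Gamma$. Apply it also to the unit ball of $\mathbb R^d$, which bounds $\|\hat\Sigma-\Sigma_X\|$. The better of the two bounds gives

$$\zeta/\tau_{\max}\le C(\omega_0+u)/\sqrt n\le1.\tag{7}$$

We treat general weights, for use in Theorem 2. Let $W$ be symmetric with spectrum in $[\mu_1,\mu_2]\subset(0,\infty)$. Put $\eta_\Gamma=1/(\mu_1\tau_{\min}+\mu_2\tau_{\max})$ and $\rho_0=\eta_\Gamma(\mu_2\tau_{\max}-\mu_1\tau_{\min})$.

The bilinear form $B(U,V)=\langle V,U-2\eta_\Gamma\hat\Sigma UW\rangle$ is symmetric. Since $Z^T\hat\Sigma Z\succeq0$,

$$\mu_1\langle Z,\hat\Sigma Z\rangle\le\langle Z,\hat\Sigma ZW\rangle\le\mu_2\langle Z,\hat\Sigma Z\rangle.$$

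Hence $|B(Z,Z)|\le\rho_0\|Z\|_F^2+2\zeta/\tau_{\max}$ for $Z=U\pm V$. Polarization gives $B(U,V)\le\rho_0+\zeta/\tau_{\max}$ for all $U,V\in\mathcal T_\Gamma$, uniformly in $W$. By (5) and Definition 2,

$$a_{t+1}\le\lambda_\Gamma\big[(\rho_0+\zeta/\tau_{\max})a_t+2\eta_\Gamma h_\Gamma(\Xi W_t)\big].\tag{8}$$

For $W_t=I$, Lemma 2 gives $h_\Gamma(\Xi)\le C\sqrt{\tau_{\max}/\nu_{\min}}\,\delta_\Gamma$. Therefore

$$a_{t+1}\le\rho a_t+C\delta_\Gamma/\sqrt{\tau_{\max}\nu_{\min}}.$$

Choosing $C_1\ge4C_2^2$ ensures $\rho\le(1+\rho_{\rm pop})/2$, and (2) follows.

### B. The iteration for $\Omega$

We have $\Omega_\star=\Phi(\Omega_\star)-\eta_\Omega\Sigma_\star$, and $\mathcal P_{\mathcal D}$ does not increase the distance to $\Omega_\star$. So (5), (6) and Definition 2 give

$$b_{t+1}\le\rho_{\rm pop}b_t+2\eta_\Omega h_\Omega(\Sigma_\star-S_t).$$

We bound the last term using (4). Lemma 3 gives $h_\Omega(\Sigma_\star-S_\star)\le C\delta_\Omega/\nu_{\min}$. By (7),

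$$\|\Delta_t^T\hat\Sigma\Delta_t\|_F\le\|\Delta_t^T\hat\Sigma\Delta_t\|_*=\langle\Delta_t,\hat\Sigma\Delta_t\rangle\le2\tau_{\max}a_t^2.\tag{9}$$

For the cross term, let $\mathcal T'=\{U(V+V^T)/2:U\in\mathcal T_\Gamma,\ V\in\mathcal T_\Omega\}\subset\mathbb B$. The squared distance between two of its elements is at most $2\|U-U'\|_F^2+2\|V-V'\|_F^2$. Thus $\omega(\mathcal T')\le\sqrt2(\omega_\Gamma+\omega_\Omega)$ by Sudakov–Fernique. Lemma 2 now yields

$$h_\Omega(\Delta_t^T\Xi+\Xi^T\Delta_t)\le2a_th_{\mathcal T'}(\Xi)\le C\sqrt{\tau_{\max}/\nu_{\min}}\,(\delta_\Gamma+\delta_\Omega)a_t.$$

Altogether, for any choice of the weights,

$$b_{t+1}\le\rho_{\rm pop}b_t+L\big[\delta_\Omega+(\delta_\Gamma+\delta_\Omega)a_t+a_t^2\big].\tag{10}$$

### C. The whole convergence result

Suppose $a_j\le\rho^jA+L\delta_\Gamma$ for all $j\ge0$. Since $\delta_\Gamma\rho^jA\le\delta_\Gamma^2+\rho^jA^2$, the bracket in (10) at step $j$ is at most

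$$L\big[\delta_\Omega+\delta_\Gamma\delta_\Omega+\delta_\Gamma^2+\rho^jA(A+\delta_\Omega)\big].$$

Multiplying by $\rho^{t-1-j}$ and summing over $j<t$ gives (3) with $A$ in place of $a_0$. By (2) we may take $A=a_0$. We used a fixed number of events, none of which depends on $t$ or on the start. ∎

## VIII. Analysis of the likelihood iteration (Proof of Theorem 2)

Now the weight $\Omega_t$ depends on the data and may be far from $\Omega_\star$. We compare it with a matrix that is independent of $X$.

By (6), the map $\Omega\mapsto\mathcal P_{\mathcal K_\Omega}(\Phi(\Omega)-\eta_\Omega S_\star)$ is a contraction of $\mathcal K_\Omega$. Its fixed point $\tilde\Omega$ is a function of $E$ alone. Put

$$\tilde b_t=\|\Omega_t-\tilde\Omega\|_F,\qquad\vartheta=\sup_{U\in\mathcal T_\Gamma}\|\Xi^TU\|_F.$$

### A. The iteration for $\Gamma$

Condition on $E$, on the event $\|E\|\le L\sqrt n$. Lemma 2 with $H=E\tilde\Omega$ gives $h_\Gamma(\Xi\tilde\Omega)\le L\delta_\Gamma$.

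Let the columns of $O\in\mathbb R^{n\times m}$ be an orthonormal basis for the column space of $E$. Then $\|E^TXU\|_F\le\|E\|\|O^TXU\|_F$, and $O^TX$ has $m$ i.i.d. $\mathcal N(0,\Sigma_X)$ rows. Lemma 4, applied to $O^TX$, gives

$$\vartheta\le L(\sqrt m+\omega_\Gamma+u)/\sqrt n.\tag{11}$$

Since $h_\Gamma(\Xi(\Omega_t-\tilde\Omega))\le\vartheta\tilde b_t$, inequality (8) becomes

$$a_{t+1}\le(\rho_{\rm pop}+\zeta/\tau_{\max})a_t+2\eta_\Gamma\vartheta\tilde b_t+L\delta_\Gamma.\tag{12}$$

### B. The iteration for $\Omega$

Let $D=\Omega_{t+1}-\tilde\Omega$, so that $\|D\|\le\nu_{\max}$. Firm nonexpansiveness of the projection, together with (4), (6) and (9), gives

$$\begin{aligned}\tilde b_{t+1}^2&\le\big\langle D,\Phi(\Omega_t)-\Phi(\tilde\Omega)-\eta_\Omega(S_t-S_\star)\big\rangle\\&\le\tilde b_{t+1}\big(\rho_{\rm pop}\tilde b_t+2\eta_\Omega\vartheta a_t\big)+2\eta_\Omega\nu_{\max}\tau_{\max}a_t^2.\end{aligned}$$

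For $p,q\ge0$, the inequality $x^2\le px+q$ implies $x\le p+\sqrt q$. So, when $\vartheta\le1$,

$$\tilde b_{t+1}\le\rho_{\rm pop}\tilde b_t+L_1a_t.\tag{13}$$

Unlike (10), this is linear in $a_t$, which allows an arbitrary start.

### C. The whole convergence result

Put $g=(1-\rho_{\rm pop})/4$, $\gamma=\min(1,g/L_1)$ and $\Psi_t=a_t+\gamma\tilde b_t$. By (7) and (11), the assumed sample size ensures $\zeta/\tau_{\max}\le g$ and $\vartheta\le\min(1,g\gamma/\eta_\Gamma)$. Then (12) and (13) give

$$\Psi_{t+1}\le(\rho_{\rm pop}+2g)\Psi_t+L\delta_\Gamma=\rho\Psi_t+L\delta_\Gamma.$$

Since $\Psi_0\le a_0+\nu_{\max}\sqrt m$, this proves the bound on $a_t$. The bound on $b_t$ follows from Sections VII-B and VII-C. ∎

## IX. Analysis of general projection algorithms (Proof of Theorem 3)

We draw the instance at random, and show that with probability at least $1/4$ it belongs to $\mathcal F$ and the algorithm fails. Averaging then gives a fixed instance.

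The prior will be $\mathcal K=\operatorname{conv}(\mathcal A\cup\{\theta\})$, where $\mathcal A$ is deterministic and $\theta$ is the unknown parameter. The *simulated run* of an algorithm uses $\mathcal P_{\mathcal A}$ in place of $\mathcal P_{\mathcal K}$. Its *test matrices* are its output and the residuals $Z-\mathcal P_{\mathcal A}(Z)$ of its queries $Z$. There are at most $N+1$ of them, and they depend only on the data and the random seed.

**Lemma 5.** *Let $\mathcal A$ be compact and convex, with $0\in\mathcal A\subset r\mathbb B$, and let $\|\theta\|_F\ge2r$. Then*

$$\omega(\operatorname{cone}(\mathcal K-\theta)\cap\mathbb B)\le\omega(\mathcal A)/r+2.$$

*If every test matrix $Q$ satisfies*

$$\langle Q,\theta\rangle\le h_{\mathcal A}(Q),\tag{14}$$

*then the real and simulated runs coincide, and the output is at distance at least $r$ from $\theta$.*

**Lemma 6.** *Let $\mathbb V$ be a $p$-dimensional space of matrices, let $C\le w\le2\sqrt p$ and $q>0$, and let*

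$$0<r\le\tfrac1{640}\min\big\{\sqrt{p/n},\ w\sqrt{p/(nq)}\big\},\qquad\sigma=4r/\sqrt p.$$

*Let $\pi$ be $\mathcal N(0,\sigma^2I_{\mathbb V})$ conditioned on a closed convex origin-symmetric set of mass at least $1/2$. Suppose that, for $\theta$ in this set, the law $P_\theta$ of the data has a density that is log-concave in $\theta$, and $\mathrm{KL}(P_\theta\|P_0)\le n\|\theta\|_F^2$. Suppose also that the posterior mean lies almost surely in a fixed cone $\mathcal M\subset\mathbb V$ with $\omega(\mathcal M\cap\mathbb B)\le\sqrt q$.*

*Then for every algorithm with at most $e^{cw^2}$ projections, there are $\theta$ in the support of $\pi$ and a closed convex set $\mathcal K\ni0,\theta$ such that*

$$\|\theta\|_F\le8r,\qquad\omega(\operatorname{cone}(\mathcal K-\theta)\cap\mathbb B)\le w,\qquad P_\theta\big(\|\hat\theta-\theta\|_F\ge r\big)\ge0.9.$$

### A. The regression matrix

Take $\Sigma_X=I$, $\Omega_\star=I$, $\mathcal K_\Omega=\{\alpha I:1/2\le\alpha\le2\}$ and $\Gamma_\star=\theta$. We apply Lemma 6 with $w=w_\Gamma$, $p=dm$ and no conditioning.

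The likelihood is log-concave, and the divergence equals $n\|\theta\|_F^2/2$. The posterior mean $(X^TX+\sigma^{-2}I)^{-1}X^TY$ has rank at most $k=\min(n,d,m)$. For such a matrix $M\in\mathbb B$ we have $\langle G,M\rangle\le\sqrt k\|G\|$, so we may take $q=4k\max(d,m)$. Then

$$w_\Gamma\sqrt{\frac p{nq}}=\frac{w_\Gamma}2\max\Big\{\frac1{\sqrt n},\frac{\sqrt{\min(d,m)}}n\Big\}\ge\frac{\bar\delta_\Gamma}4.$$

Each of the two terms of $\bar\delta_\Gamma$ is at most $\sqrt{p/n}$, because $w_\Gamma\le\sqrt{dm}$ and either $n\ge d$ or $n\ge w_\Gamma^2$. So $r=c\bar\delta_\Gamma$ is allowed, which proves (a).

### B. The precision matrix

Take $\Sigma_X=I$, $\mathcal K_\Gamma=\{0\}$, $\Omega_\star=I+\theta$ and $\mathcal K_\Omega=I+\mathcal K$. Let $\mathbb V$ be the symmetric matrices, so that $p=m(m+1)/2$. Put $w=w_\Omega$ and $r=c\bar\delta_\Omega$, and condition on $\|\theta\|\le1/2$.

Since $w_\Omega\le\min(m,n)$, we have $\bar\delta_\Omega\le2\min(\sqrt m,m/\sqrt n)$. Before conditioning, $\mathbb E\|\theta\|\le2\sigma\sqrt m\le24c$. So the conditioning set has mass at least $1/2$ when $c$ is small.

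Up to terms free of $\theta$, the log-likelihood is $\frac n2\log\det(I+\theta)-\frac12\langle Y^TY,\theta\rangle$, which is concave. If $x_i\in[-1/2,1/2]$ are the eigenvalues of $\theta$, then

$$\mathrm{KL}(P_\theta\|P_0)=\frac n2\sum_i\Big(\log(1+x_i)-\frac{x_i}{1+x_i}\Big)\le n\|\theta\|_F^2.$$

We claim that $q=36m\min(m,n)$ is allowed. If $n>m/2$, take $\mathcal M=\mathbb V$. Otherwise, let $P$ be the projector onto the row space of $Y$, which has rank $n$ almost surely. The posterior is invariant under conjugation by orthogonal maps that fix this space pointwise. Its mean therefore has the form

$$M=M_1+\alpha(I-P),\qquad M_1=PM_1P.$$

Let $\mathcal M$ consist of all symmetric matrices of this form, over all projectors of rank $n$. On $\mathcal M\cap\mathbb B$ we have $\|M_1\|_*\le\sqrt n$ and $|\alpha|\le\sqrt{2/m}$, so

$$\langle G,M\rangle\le\sqrt n\|G\|+\sqrt{2/m}\,\big(|\operatorname{tr}G|+n\|G\|\big).$$

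The expectation of the right side is at most $6\sqrt{mn}$, which proves the claim.

Finally, $w_\Omega\sqrt{p/(nq)}\ge\bar\delta_\Omega/17$ and $\sqrt{p/n}\ge\bar\delta_\Omega/3$. Lemma 6 gives (b).

### C. The second-order term

**Construction.** Put $\delta=10^{-4}\min(1,\bar\delta_\Gamma)$ and $\sigma^2=\delta^2/d$. Let $\beta\sim\mathcal N(0,\sigma^2I_d)$. Let $v\in\mathbb R^m$ be uniform on $\{e_1,e_1/2\}$ if $m\le n$, and uniform on the unit sphere if $m>n$. Let $Y$ and $Z$ be standard Gaussian matrices, with $\beta,v,Y,Z$ independent, and set

$$X=Yv\beta^T+Z.$$

Given $(\beta,v)$, Gaussian conditioning shows that this is model (1) with

$$\Sigma_X=I+\|v\|^2\beta\beta^T,\qquad\Omega_\star=I+\|\beta\|^2vv^T,\qquad\Gamma_\star=\frac{\beta v^T}{1+\|\beta\|^2\|v\|^2}.$$

Since $d\ge C_3^4$, with probability at least $0.99$ we have

$$0.9\delta^2\le\|\beta\|^2\le1.1\delta^2.\tag{15}$$

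On this event the eigenvalue conditions of $\mathcal F$ hold, and $\|\Gamma_\star\|_F\ge\delta/3$.

**The data say little about $v$.** Let $\mathbb P_0$ be the law under which $X,Y,v$ are independent, $X$ is standard Gaussian, and $Y,v$ keep their marginals. Under the true law, given $(Y,v)$, the columns of $X$ are i.i.d. $\mathcal N(0,I+\sigma^2Yvv^TY^T)$. Using $x-\log(1+x)\le x^2/2$, the divergence of the law of $(X,Y,v)$ from $\mathbb P_0$ is at most

$$\tfrac d4\sigma^4\,\mathbb E\|Yv\|^4\le\frac{\delta^4n(n+2)}{4d}\le\delta^4.$$

By Pinsker's inequality, the probability of any event determined by $(X,Y,v)$ and the seed changes by at most $0.01$ between the two laws.

**Hiding $\Gamma_\star$.** Put $r=\delta/6$, $r_\Gamma=rw_\Gamma/(4\sqrt d)$, $\mathcal A_\Gamma=\{U:\|U\|_*\le r_\Gamma\}$ and $\mathcal K_\Gamma=\operatorname{conv}(\mathcal A_\Gamma\cup\{\Gamma_\star\})$. Then $\mathcal A_\Gamma\subset r\mathbb B$ and $\omega(\mathcal A_\Gamma)\le rw_\Gamma/2$. So $\omega_\Gamma\le w_\Gamma$ on (15), by Lemma 5.

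The simulated run uses $\mathcal A_\Gamma$ and a deterministic set for $\Omega$, specified below. Let $Q$ be one of its test matrices for $\Gamma$. Under $\mathbb P_0$, the vector $v$ is independent of $(X,Y,Q)$. Let $P$ project onto the sum of the row and column spaces of $Y^TXQ$. Its rank is at most $2n$, and

$$|v^TY^TXQv|\le\|X\|\,\|Y\|\,\|Q\|\,\|Pv\|^2.$$

With $\mathbb P_0$-probability at least $0.99$, we have $\|X\|\le3\sqrt d$ and $\|Y\|\le3\sqrt{\max(m,n)}$. If $m\le n$, use $\|Pv\|\le1$. If $m>n$, concentration on the sphere gives $\|Pv\|\le3\sqrt{n/m}$, except with probability $2e^{-cn}\le2e^{-cw_\Gamma^2}$. In both cases,

$$\sigma^2|v^TY^TXQv|\le\frac{162\,\delta^2w_\Gamma}{\sqrt d\,\bar\delta_\Gamma}\|Q\|\le\frac{r_\Gamma}2\|Q\|.\tag{16}$$

Take a union bound over the test matrices under $\mathbb P_0$, and then pass to the true law. This shows that (16) holds for all of them with probability at least $0.97$.

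Given $(X,Y,v)$, the vector $\beta$ is Gaussian with covariance at most $\sigma^2I$ and mean

$$\bar\beta=\frac{\sigma^2X^TYv}{1+\sigma^2\|Yv\|^2}.$$

Hence $(\beta-\bar\beta)^TQv\le r_\Gamma\|Q\|/2$, except with probability $e^{-r_\Gamma^2/(8\sigma^2)}=e^{-w_\Gamma^2/4608}$. Together with (16), this gives $\beta^TQv\le r_\Gamma\|Q\|=h_{\mathcal A_\Gamma}(Q)$, which implies (14) for $\Gamma_\star$. Thus, with probability at least $0.95$, both (15) and all the inequalities (14) for $\Gamma_\star$ hold.

**The case $m\le n$.** Use the fixed line $\mathcal K_\Omega=I+\mathbb Re_1e_1^T$, of width at most one, in both runs. On the event just described, the two runs coincide. By (15), the number $(\Omega_\star)_{11}-1$ lies in $[0.9\delta^2,1.1\delta^2]$ or in $[0.225\delta^2,0.275\delta^2]$, according to the value of $v$.

Under $\mathbb P_0$ the simulated output is independent of $v$. So, with probability at least $1/2$, $\hat\Omega_{11}-1$ misses the correct interval by at least $0.3\delta^2$. The real algorithm therefore has error at least $0.3\delta^2$ with probability at least $0.5-0.01-0.05>1/4$.

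**The case $m>n$.** We also hide $\theta=\|\beta\|^2vv^T$. Put $w=\min(w_\Gamma,w_\Omega)\le\sqrt m$, $r'=0.4\delta^2$, $r_\Omega=r'w/(4\sqrt m)$, and

$$\mathcal A_\Omega=\{\alpha I/m+H:\ 0\le\alpha\le1.1\delta^2,\ H=H^T,\ \|H\|_*\le r_\Omega\}.$$

Let $\mathcal K_\Omega=I+\operatorname{conv}(\mathcal A_\Omega\cup\{\theta\})$. The simulated run uses $I+\mathcal A_\Omega$, and we subtract $I$ from its queries and output.

As $m\ge C_3$, we have $\mathcal A_\Omega\subset r'\mathbb B$ and $\omega(\mathcal A_\Omega)\le r'(1+w/2)$. On (15), $\|\theta\|_F\ge2r'$, so $\omega_\Omega\le w/2+3\le w_\Omega$.

Only the symmetric part of a test matrix $Q$ matters, and for symmetric $Q$,

$$h_{\mathcal A_\Omega}(Q)=1.1\delta^2\Big[\Big(\frac{\operatorname{tr}Q}m\Big)_++\frac{w\|Q\|}{11\sqrt m}\Big].$$

The function $v\mapsto v^TQv$ is $2\|Q\|$-Lipschitz on the sphere and has mean $\operatorname{tr}Q/m$. So under $\mathbb P_0$ it exceeds the bracket with probability at most $2e^{-cw^2}$. Take a union bound and pass to the true law as before. With probability at least $0.9$, (15) holds and so does (14) for all test matrices of both kinds. By induction over the queries, the two runs then coincide, and Lemma 5 gives $\|\hat\Omega-\Omega_\star\|_F\ge0.4\delta^2$. This proves (c).

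The last assertions of the theorem follow from $\|\theta\|_F\le8r$ in (a) and (b), and from (15) in (c). ∎

### D. Proof of Corollary 1

Take $d=m=A^2n$ with $A$ an integer, and $w_\Gamma=w_\Omega=w$. Then $\bar\delta_\Gamma=(1+A)w/\sqrt n$. Apply Theorem 3(a) to $T$ iterations of Algorithm 3 of [1], started at $(0,I)$. The resulting instance has $\Sigma_X=I$ and $\Omega_\star=I$. Its priors have the form required in [1], with the distances to the two sets as convex regularizers.

For large $n$, all hypotheses of [1, Theorem 3] hold with $u=3$. That theorem would bound the error by $\bar\rho^{\,T}\bar\delta_\Gamma+Cw/\sqrt n$ with probability above $3/4$, for an absolute constant $\bar\rho<1$. Choose $T$ and $A$ so that this is below $c\bar\delta_\Gamma$. Then choose $w$ with $2T\le e^{cw^2}$, and finally take $n$ large. This contradicts Theorem 3(a). ∎

## X. Analysis of the random search (Proof of Theorem 4)

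**Lemma 7.** *Let $\mathcal K\ni\theta_\star$ be closed and convex, with $\omega(\operatorname{cone}(\mathcal K-\theta_\star)\cap\mathbb B)\le w$. If $\|z-\theta_\star\|_F\le r$ and $\sigma=\varepsilon r/(2w)$, then*

$$\mathbb P\big(\|\mathcal P_{\mathcal K}(z+\sigma G)-\theta_\star\|_F\le\varepsilon r\big)\ge\tfrac14e^{-4w^2/\varepsilon^2}.$$

We run one search twice, on disjoint parts of the sample.

- For $\Gamma$, put $w=w_\Gamma$ and $e_\star=w_\Gamma/\sqrt n$. The loss is the average squared residual.
- For $\Omega$, put $w=w_\Omega$ and $e_\star=w_\Omega/\sqrt n+w_\Gamma^2/n$. The loss is $-\log\det\Omega+\langle\Omega,S(\hat\Gamma)\rangle$. Each candidate is first projected onto $\mathcal D$, with bounds $1/2$ and $2$.

Fix $\varepsilon=1/22$. Let $J$ be the largest integer with $2^{-J}\ge C_0e_\star$. The large constant $C_0$ is chosen first for $\Gamma$ and then for $\Omega$. If $J\le0$, the starting point is already accurate enough.

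Otherwise, for $j=1,\dots,J$, put

$$r=2^{1-j},\qquad k_j=J-j+6,\qquad n_j=\lfloor2^{j-J-2}n\rfloor.$$

Stage $j$ draws $\lceil4k_je^{4w^2/\varepsilon^2}\rceil$ candidates around the current point, as in Lemma 7. It keeps the one with the smallest loss on $n_j$ fresh samples. We have $\sum_jn_j\le n/2$ and $J\le\log_2n$, which gives the stated number of projections.

Suppose the current point is within $r$ of the truth. By Lemma 7, some candidate is within $\varepsilon r$, except with probability $e^{-k_j}$.

Condition on the earlier stages and on the candidates. Consider a candidate at distance $x$ from the truth, and its loss minus the loss at the truth. For $\Gamma$, the mean of this difference lies in $[x^2/2,2x^2]$. For $\Omega$, the Hessian of $-\log\det$ has eigenvalues in $[1/4,4]$ on $\mathcal D$. So the mean lies in $[x^2/8,2x^2]$ up to a bias of at most

$$2x\|\hat\Gamma-\Gamma_\star\|_F^2\le Cxw_\Gamma^2/n,$$

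provided that the first search succeeded. In that case the residual covariance also has norm at most $4$.

The random parts are averages of Gaussian quadratic forms. Apply the Hanson–Wright inequality and a union bound over the candidates. Except with probability $e^{-k_j}$, all deviations from the mean are at most $\xi_j(x+x^2)$ for $\Gamma$ and $\xi_jx$ for $\Omega$, where

$$\xi_j=C\sqrt{\frac{w^2+k_j}{n_j}}\le C\,2^{J-j}\frac w{\sqrt n}\le\frac{Cr}{C_0}.$$

Also $w_\Gamma^2/n\le r/C_0$ in the search for $\Omega$. For large $C_0$, every loss difference therefore lies between

$$x^2/8-\varepsilon rx\qquad\text{and}\qquad3x^2+\varepsilon rx.$$

The selected candidate satisfies $x^2/8-\varepsilon rx\le4\varepsilon^2r^2$, so $x\le11\varepsilon r=r/2$. By induction, the final error is at most $2^{-J}\le2C_0e_\star$. The total failure probability is at most $4\sum_{k\ge6}e^{-k}<0.1$. ∎

## XI. Proof of technical lemmas

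### A. Proof of Lemma 1

Let $x=\mathcal P(z)$. In both cases $x-\theta_\star$ lies in the stated cone, and

$$\|x-\theta_\star\|_F^2=\langle x-\theta_\star,z-\theta_\star\rangle+\langle\theta_\star-x,z-x\rangle.$$

The first term is at most $\|x-\theta_\star\|_F\,h_{\mathcal C\cap\mathbb B}(z-\theta_\star)$. For a convex projection, the second is nonpositive.

For hard thresholding, let $\alpha$ be the smallest retained magnitude. Suppose $j$ positions in the support of $\theta_\star$ are discarded, and let $y$ be the norm of $\theta_\star$ on them. The second term is at most $\alpha y\sqrt j$, while

$$\|x-\theta_\star\|_F^2\ge y^2+(s-s^\star+j)\alpha^2\ge2\alpha y\sqrt{s-s^\star+j}.$$

Since $j\le(s^\star/s)(s-s^\star+j)$, the second term is at most $\frac12\sqrt{s^\star/s}\,\|x-\theta_\star\|_F^2$. Rearranging completes the proof. ∎

### B. Proof of Lemma 2

For fixed $H$, the process $V\mapsto\langle G,HV^T\rangle$ is centered Gaussian. Its increments have standard deviation at most $\|\Sigma_1\|^{1/2}\|H\|\|V-V'\|_F$. Sudakov–Fernique and Gaussian concentration give the first bound.

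For the second, we may assume $q\le p$ by transposing. Condition on $H$, and use $\|H\|\le\|\Sigma_2\|^{1/2}(\sqrt n+\sqrt q+\sqrt2u)$, which fails with probability at most $e^{-u^2}$. ∎

### C. Proof of Lemma 3

Let $E'$ be an independent copy of $E$, and let $S'=E'^TE'/n$. For fixed $V\in\mathbb B$, the variance of $\langle V,S'\rangle$ is at most $2/(n\nu_{\min}^2)$. So $|\langle V,S'-\Sigma_\star\rangle|\le2/(\nu_{\min}\sqrt n)$ with probability at least $1/2$. Applying this conditionally on $E$ gives

$$\mathbb P\Big(h_{\mathcal T}(\Sigma_\star-S_\star)>x+\frac2{\nu_{\min}\sqrt n}\Big)\le2\,\mathbb P\big(h_{\mathcal T}(S'-S_\star)>x\big).$$

The matrices $G=(E'+E)/\sqrt2$ and $H=(E'-E)/\sqrt2$ are independent copies of $E$, and $n(S'-S_\star)=G^TH+H^TG$. Apply Lemma 2 to each term. ∎

### D. Proof of Lemma 4

We use Theorem 3.1 of Krahmer, Mendelson and Rauhut [17]. Let a set of matrices $A$ have Frobenius radius $d_F$, operator radius $d_2$, and $\gamma_2$-functional $\gamma$ in the operator norm. For a standard Gaussian vector $g$, that theorem states that

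$$\sup_A\big|\|Ag\|^2-\mathbb E\|Ag\|^2\big|\le C\big(\gamma(\gamma+d_F)+d_Fd_2\big)+x,$$

except with probability $2\exp\big(-c\min\{x^2/(d_2^2(\gamma+d_F)^2),\ x/d_2^2\}\big)$.

Take $A_U=I_n\otimes U^T\Sigma_X^{1/2}$ for $U\in\mathcal T$. Then $d_F\le\sqrt{n\tau_{\max}}$, $d_2\le\sqrt{\tau_{\max}}$, and $\|A_U-A_{U'}\|\le\sqrt{\tau_{\max}}\|U-U'\|_F$. The majorizing measure theorem, $\gamma_2(\mathcal T,\|\cdot\|_F)\le C\omega(\mathcal T)$ [16], gives $\gamma\le C\sqrt{\tau_{\max}}\,\omega(\mathcal T)$. It remains to choose $x=C\tau_{\max}u(\sqrt n+\omega(\mathcal T)+u)$. ∎

### E. Proof of Lemma 5

An element of $\operatorname{cone}(\mathcal K-\theta)\cap\mathbb B$ has the form $t(A-\theta)$, with $A\in\mathcal A$ and $0\le t\le\min(1/r,2/\|\theta\|_F)$. Its inner product with $G$ is at most $h_{\mathcal A}(G)/r+2|\langle G,\theta\rangle|/\|\theta\|_F$. Taking expectations gives the width bound.

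For $Q=Z-\mathcal P_{\mathcal A}(Z)$, we have $h_{\mathcal A}(Q)=\langle Q,\mathcal P_{\mathcal A}(Z)\rangle$. So (14) implies $\langle Q,U-\mathcal P_{\mathcal A}(Z)\rangle\le0$ for all $U\in\mathcal K$, which means that $\mathcal P_{\mathcal K}(Z)=\mathcal P_{\mathcal A}(Z)$. The runs coincide by induction.

For the output, (14) gives $\langle\hat\theta,\theta\rangle\le r\|\hat\theta\|_F$. Hence

$$\|\hat\theta-\theta\|_F^2\ge\|\hat\theta\|_F^2-2r\|\hat\theta\|_F+4r^2\ge3r^2.\qquad∎$$

### F. Proof of Lemma 6

The Brascamp–Lieb inequality [18] implies that a density proportional to $\exp(-\|\theta\|_F^2/(2\sigma^2))$ times a log-concave function has covariance at most $\sigma^2I$. Applying this to all exponential tilts gives

$$\log\mathbb E\,e^{\langle Q,\theta-\mathbb E\theta\rangle}\le\sigma^2\|Q\|_F^2/2.\tag{17}$$

Both $\pi$ and every posterior are of this form, and $\pi$ has mean zero.

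Let $M$ be the posterior mean. The variational formula for relative entropy and (17) give

$$\langle Q,M\rangle\le\mathrm{KL}(\text{posterior}\,\|\,\pi)+\sigma^2\|Q\|_F^2/2.$$

Take $Q=M/\sigma^2$ and average over the data. The average divergence is the mutual information, which is at most $\mathbb E_\pi\mathrm{KL}(P_\theta\|P_0)\le n\sigma^2p$. Thus $\mathbb E\|M\|_F^2\le2\sigma^4np$. By Markov's inequality, with probability at least $0.98$,

$$\|M\|_F\le\mu:=10\sigma^2\sqrt{np}\le\tfrac r4\min(1,w/\sqrt q).$$

Define the deterministic set

$$\mathcal A=\overline{\operatorname{conv}}(\mathcal M\cap\mu\mathbb B)+\frac{w\sigma}{16}(\mathbb B\cap\mathbb V).$$

Its radius is at most $r/4+r/2$, and its width is at most $\mu\sqrt q+w\sigma\sqrt p/16\le rw/2$. Since $p\ge w^2/4$ is large, $2r\le\|\theta\|_F\le8r$ with probability at least $0.99$. On this event, Lemma 5 bounds the width of the cone of $\mathcal K=\operatorname{conv}(\mathcal A\cup\{\theta\})$ at $\theta$ by $w/2+2\le w$.

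Condition on the seed and on data with $\|M\|_F\le\mu$. The test matrices are then fixed, and we may replace them by their projections onto $\mathbb V$. Each satisfies

$$h_{\mathcal A}(Q)\ge\langle Q,M\rangle+w\sigma\|Q\|_F/16.$$

By (17) for the posterior, (14) fails for some test matrix with probability at most $(N+1)e^{-w^2/512}\le0.01$. Lemma 5 and averaging over $\theta$ complete the proof. ∎

### G. Proof of Lemma 7

Let $\mathcal E=\{x:\|\mathcal P_{\mathcal K}(x)-\theta_\star\|_F\le\varepsilon r\}$, $\mu=\mathcal N(\theta_\star,\sigma^2I)$ and $\mu'=\mathcal N(z,\sigma^2I)$. By Lemma 1, the mean of $\|\mathcal P_{\mathcal K}(x)-\theta_\star\|_F$ under $\mu$ is at most $\sigma w=\varepsilon r/2$. So $\mu(\mathcal E)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\mu'(\mathcal E)\int\Big(\frac{d\mu}{d\mu'}\Big)^2d\mu'=\mu'(\mathcal E)\,e^{\|z-\theta_\star\|_F^2/\sigma^2}\le\mu'(\mathcal E)\,e^{4w^2/\varepsilon^2}.\qquad∎$$
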